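# Cumulant Bounds for Sample-Split Statistics, Uniform in the Size of the Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the data, a cross-split statistic is a sum of functions of large, possibly overlapping, pieces of one random permutation. Suppose that the summands are bounded and the pieces have equal size. We show that the cumulants of every order then obey the type of bound known for sums with a dependency graph, although no two summands need be independent. The constants depend neither on the size of the pieces nor on the functions. Unequal sizes and stratified permutations are covered through one explicit parameter. Berry–Esseen and Cramér-type bounds follow. We apply them to cross-splitting with three or more folds, for statistics whose non-additive part is bounded by a fixed multiple of its standard deviation. In this case reproducibility can be certified with an error governed by the total number of model fits, even when there are few cross-splits.

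**Keywords:** Cross-Fitting, Random Permutations, Dependency Graphs, Moderate Deviations

**JEL:** C01, C13, C14

## 1. Introduction

A statistic computed with cross-splitting changes when the folds are redrawn. Ritzwoller and Romano (2023) show that this residual randomness can decide the conclusions of empirical studies, and they propose averaging over cross-splits until it is small. To certify that it is small, one needs its distribution. To know what a search over random seeds can achieve, one needs the far tail of that distribution.

The obstacle is that the folds are dependent. An observation placed in one fold is missing from the others, and the last fold is determined by the rest. Each fold may hold thousands of observations, and a learning algorithm may respond to its contents in any way. Ritzwoller and Romano handle this dependence under linearity and stability conditions. Their normal approximation improves with the number $g$ of independent cross-splits but not with the number $k$ of folds. How much of the theory of independent sums survives within a single cross-split?

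Our main result answers this question for bounded statistics, and it allows the held-out sets to overlap. Let $X_1,\dots,X_N$ be centered and bounded by $B$. Let each $X_j$ be an arbitrary function of the values that a uniform random permutation takes on a set $I_j$. Suppose that these sets have a common size and that each meets at most $\Delta$ of them. We show that the cumulants of the sum satisfy

$$
\Big|\kappa_r\Big(\sum_j X_j\Big)\Big|\le 4\,r!\,\Delta\,(2^{16}\Delta B)^{r-2}\sum_j \operatorname{Var}(X_j),\qquad r\ge2 .
$$

The size of the sets does not appear. Up to a factor $C^r$, this is the best possible bound even when summands with disjoint sets are exactly independent.

Section 2 describes the setting. Section 3 states the general bound, which allows unequal sizes and stratification, and derives normal approximations with absolute and relative error. Section 4 returns to cross-splitting. For $k\ge3$, under a bound on the non-additive part of the statistic, the normal approximation has error of order $(gk)^{-1/2}$. We give an aggregation procedure whose reproducibility guarantee likewise improves with the number of fits.

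The main step is to show that the moment generating function has no zeros in a disc whose radius does not depend on the size of the sets. Cluster expansions are the usual tool for this, but they require a product structure that permutations lack. We isolate the failure of that structure in one scalar factor per stratum. We then remove the factor with the Grace–Walsh–Szegő theorem, using the zeros of the truncated exponential series.

### 1.1 Related Literature

Cumulant bounds for sums with a dependency graph originate with Janson (1988). Féray, Méliot and Nikeghbali (2016) obtain the form that yields moderate deviations. These results require exact independence between non-adjacent groups of summands.

For sums in which each term reads one entry of a permutation, see Hoeffding (1951), Bolthausen (1984), and Chen, Fang and Shao (2013). Bolthausen and Götze (1993) treat approximately linear statistics, and Liu, Shao and Xu (2026) give moderate deviations for double-index statistics. The closest precedent is the theory of weighted dependency graphs of Féray (2018). It bounds cumulants of permutation statistics, with constants that depend on the order of the cumulant and on the number of entries in each term. We know of no earlier bound on cumulants of all orders that is uniform in this number. Fu, Samii and Wang (2026) study randomly formed groups in a sparse-sampling regime. Han and Niles-Weed (2024) compare permutation mixtures with product measures.

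Deducing normality from the absence of complex zeros is an established method (Bryc, 1993; Michelen and Sahasrabudhe, 2019). Barvinok (2017) gives a zero-free region for $\ell$-dimensional permanents whose radius is of order $1/\ell$. Our argument gives a radius that does not depend on $\ell$.

Bayle et al. (2020), Austern and Zhou (2020), and Fava (2025, 2026) prove central limit theorems for cross-validation and cross-fitting over draws of the data. We condition on the data throughout.

## 2. The Dependence Between Sample-Splits

Partition $[n]=\{1,\dots,n\}$ into strata $\Omega_1,\dots,\Omega_L$ of sizes $n_1,\dots,n_L$. Let $\pi$ be uniform on the permutations that map each stratum to itself. The unstratified case is $L=1$.

Fix nonempty sets $I_1,\dots,I_N\subseteq[n]$. Let $U_1,\dots,U_N$ be independent of each other and of $\pi$. They represent any internal randomness of a learning algorithm. We study

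$$
W=\sum_{j=1}^N X_j,\qquad X_j=X_j(\pi|_{I_j},U_j)\in\mathbb R. \tag{1}
$$

The design enters through

$$
d=\max_x\#\{j:x\in I_j\},\qquad \Delta=\max_j\#\{i:I_i\cap I_j\ne\varnothing\},\qquad p=\max_{j,l}\frac{|I_j\cap\Omega_l|}{n_l},
$$

and

$$
\Lambda=\max\{\Delta,\,Np\}.
$$

We always have $d\le\Delta$. If $L=1$ and the sets have equal size, counting incidences gives $Np\le d$, and so $\Lambda=\Delta$.

### 2.1 Cross-Splitting

Let $I_1,\dots,I_k$ partition $[n]$ into sets of size $b$, so that $\mathsf s_j=\pi(I_j)$ are the folds of a random cross-split. The training set is the complement of $\mathsf s_j$. Given the data, any statistic computed from a fold and its complement is therefore a function of $\mathsf s_j$ and a seed. Here $d=\Lambda=1$. The same holds for stratified cross-splitting in which each fold takes a fraction $1/k$ of every stratum.

### 2.2 Overlapping Designs

Suppose that the $j$th model is evaluated on fold $j$, tuned on the next fold in cyclic order, and trained on the remaining observations. For $k\ge3$ this gives $d=2$ and $\Lambda=3$. If instead every cyclic window of $b$ consecutive positions is held out in turn, then $d=b$ and $\Lambda\le2b$.

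The setting also covers completely randomized experiments with interference, where $\pi$ permutes a fixed list of treatments. Suppose that each of $n$ outcomes is an arbitrary function of the treatments in the unit's closed neighborhood in an undirected graph. If neighborhoods have at most $b$ members, then $d\le b$ and $\Lambda\le b^2$.

## 3. Cumulants and Zeros

Write $\sigma^2=\operatorname{Var}(W)$ and $V=\sum_j\operatorname{Var}(X_j)$. The letters $c$ and $C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$.

**Theorem 3.1.** *Suppose that the summands in (1) have mean zero and satisfy $|X_j|\le B$. Then $\sigma^2\le2dV$ and*

$$
|\kappa_r(W)|\le4\,r!\,dV\,(2^{16}\Lambda B)^{r-2}\qquad\text{for all }r\ge2. \tag{2}
$$

No smoothness or stability is required of the summands. The bound has the following consequences, where $\Phi$ is the standard normal distribution function.

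**Corollary 3.1.** *Under the conditions of Theorem 3.1, suppose that $\sigma>0$ and put $\rho=d\Lambda BV/\sigma^3$. Then*

$$
\sup_x|P\{W\le\sigma x\}-\Phi(x)|\le C\rho, \tag{3}
$$

*and, for $x\ge0$ with $(1+x)\rho\le c$,*

$$
\left|\log\frac{P\{W\ge\sigma x\}}{1-\Phi(x)}\right|\le C\rho\,(1+x^3). \tag{4}
$$

Cumulants add over independent variables. Both results therefore extend to sums of independent statistics of the form (1) with common $d$, $\Lambda$, and $B$, where $V$ is the total over all summands. In the network example, if $B$ stays bounded and $\sigma^2/n$ stays away from zero, then $\rho=O(b^3/\sqrt n)$.

**Remark 3.1.** The bound (2) is sharp up to a factor $C^r$ for even $r$. Take $\Delta$ copies of each of the independent signs $\operatorname{sign}(\pi(2i)-\pi(2i-1))$. Then $d=\Lambda=\Delta$, $V=N$, and $\mathbb Ee^{zW}=\cosh(\Delta z)^{N/\Delta}$.

**Remark 3.2.** For sets of unequal size, $\Lambda$ cannot be replaced by $\Delta$. Give half of the items the value $1$ and the rest the value $-1$. Let $Y$ be the sum of the values in the first $n/2$ positions, treated as $n/2$ summands, and let $s\asymp\sqrt n$ be its standard deviation. Add the summand $\sin(Y/s)$, which is a function of the other $n/2$ positions. Then $d=\Delta=1$, but

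$$
\kappa_4\big(Y+\sin(Y/s)\big)=4s^3\,\kappa\big(Y/s,Y/s,Y/s,\sin(Y/s)\big)+O(n).
$$

The joint cumulant tends to its Gaussian value $-e^{-1/2}$. The fourth cumulant thus has order $n^{3/2}$, whereas (2) with $\Delta$ in place of $\Lambda$ would give $O(n)$.

Theorem 3.1 is deduced from the following statement.

**Theorem 3.2.** *Let $f_j$ be a complex function of $\pi|_{I_j}$ for each $j$. If $|f_j|\le2^{-15}/\Lambda$ for all $j$, then*

$$
\mathbb E\prod_{j=1}^N(1+f_j)\ne0 .
$$

For example, take $\ell-1$ strata of size $N$, and let $I_j$ contain the $j$th position of each. Then $\Lambda=1$, which gives the next result.

**Corollary 3.2.** *Let $a$ be a complex $\ell$-dimensional array of side $N$, with $\ell\ge2$. If every entry is within $2^{-15}$ of one, then*

$$
\sum_{\pi_2,\dots,\pi_\ell}\ \prod_{j=1}^N a\big(j,\pi_2(j),\dots,\pi_\ell(j)\big)\ne0,
$$

*where each $\pi_i$ ranges over the permutations of $[N]$.*

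This improves on the radius of Barvinok (2017) for large $\ell$.

## 4. The Distribution of Residual Randomness

Fix the data and consider unstratified cross-splitting with $n=kb$. Let $T(\mathsf s,U)$ be any statistic of a fold and a seed that has finite variance. Write $\bar a=\mathbb E\,T(\mathsf s,U)$, where $\mathsf s$ is a uniform subset of size $b$. Let $a_g$ be the average of $T$ over the folds of $g$ independent cross-splits, with a fresh seed for each fold. It requires $m=gk$ fits. Put $v=\operatorname{Var}(a_1)$.

Let $\sum_{x\in\mathsf s}\alpha_x$ be the least-squares approximation to $T$ by an additive function of the fold. Define

$$
R(\mathsf s,U)=T(\mathsf s,U)-\sum_{x\in\mathsf s}\alpha_x,\qquad\tau^2=\mathbb ER^2 .
$$

The additive part has the same total in every cross-split. Hence $a_g-\bar a$ is the average of $m$ values of $R$.

### 4.1 Normal Approximation and Seed Search

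**Theorem 4.1.** *Suppose that $k\ge3$ and $\tau>0$. Then $\tfrac34\tau^2\le kv\le\tfrac32\tau^2$. Put $Z=(a_g-\bar a)/\sqrt{v/g}$.*

*(i) If $|R|\le H\tau$, then (3) and (4) hold with $Z$ in place of $W/\sigma$ and $\rho=H/\sqrt m$.*

*(ii) Suppose instead that $\mathbb E\exp(|R|/(H\tau))\le2$. For $x\ge0$, let $\epsilon_x=H(1+x^3)(x^2+\log m)/\sqrt m$. If $\epsilon_x\le c$, then*

$$
\left|\log\frac{P\{Z\ge x\}}{1-\Phi(x)}\right|\le C\epsilon_x .
$$

For a given $H$, additional folds improve these bounds as much as additional cross-splits do.

The relative error bound also measures the return to a search over seeds. Suppose that a researcher computes $a_g$ independently $S$ times and reports the largest value. Under (i), if $S\to\infty$ and $H^2\log S=o(m)$, the reported value is

$$
\bar a+(1+o_P(1))\sqrt{2(v/g)\log S}. \tag{5}
$$

Indeed, (4) gives $P\{Z\ge t\sqrt{2\log S}\}=S^{-t^2+o(1)}$ for each fixed $t>0$.

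### 4.2 Reproducibility

Ritzwoller and Romano call a procedure $(\xi,\beta)$-reproducible if two independent runs on the same data differ by $\xi$ or more with probability at most $\beta$. With $z=\Phi^{-1}(1-\beta/2)$, their oracle uses about

$$
m^\star=2kvz^2/\xi^2
$$

fits. They estimate $v$ from the variation between cross-splits, which requires many cross-splits. The variation between folds is not a substitute, because it includes the additive part of $T$. The following two-stage procedure, in the manner of Stein (1945), cancels that part.

**Algorithm 1.** Choose an integer $g_0\ge1$. Put $m_0=g_0k$ and $q=\min\{k,\lceil\sqrt{m_0}\rceil\}$. Divide $[k]$ into batches $J$ with $q\le|J|<2q$. Use a fresh seed for every fit.

1. Draw a cross-split $(\mathsf s_j)$. Pool the folds in each batch and split each pool again uniformly, obtaining $(\mathsf s_j')$. Compute
$$
\frac1{2k^2}\sum_J\delta_J^2,\qquad\text{where}\quad\delta_J=\sum_{j\in J}\big(T(\mathsf s_j,U_j)-T(\mathsf s'_j,U'_j)\big).
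$$
2. Let $\hat v$ be the average of $g_0$ independent repetitions of Step 1.
3. Put $\hat g=\max\{g_0,\lceil2z^2\hat v/\xi^2\rceil\}$. Return the average $\hat a$ of $T$ over $\hat g$ new cross-splits.

**Theorem 4.2.** *Suppose that $k\ge3$, $\tau>0$, and $|R|\le H\tau$. For all $\xi>0$ and $\beta\in(0,1)$, two independent runs of Algorithm 1 satisfy*

$$
P\{|\hat a-\hat a'|\ge\xi\}\le\beta+CH/\sqrt{m_0}.
$$

*The expected number of fits in one run is at most $m^\star+3m_0$.*

If $H^2\ll m_0\ll m^\star$, the excess error vanishes at asymptotically no more than the oracle cost. When $k\gg H^2$, the error is small even with $g_0=1$. The corresponding bound of Ritzwoller and Romano decays no faster than $(m^\star/k)^{-1/4}$. Their assumptions concern stability over draws of the data, and neither set of assumptions contains the other.

## 5. Implications for Practice

When $H$ is moderate, the accuracy of a reproducibility guarantee need not deteriorate as folds are added. It can be made to depend on the total number of fits. Under the same condition, (5) shows that the return to a search over seeds grows only as the square root of the logarithm of its cost.

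These conclusions have three limits. Our constants are large, so the bounds describe rates and are not numerical guarantees for a single five- or ten-fold split. The ratio $H$ is assumed rather than estimated, and it is large if rare splits produce extreme values. Finally, the results concern the randomness of the splits and do not establish that $\bar a$ is a good estimate of a population quantity.

## Appendix A. Proofs for Section 3

### A.1 Preliminaries

Write $(x)_h=x(x-1)\cdots(x-h+1)$ and $|A|_l=|A\cap\Omega_l|$. Fix integers $0\le b_l\le n_l/2$. The *slice* of type $(b_l)$ consists of the sets $\mathsf s$ with $|\mathsf s|_l=b_l$ for all $l$. An array $c(A)$ indexed by subsets of $[n]$ is *harmonic* if

$$
\sum_{x\in\Omega_l\setminus A}c(A\cup\{x\})=0\qquad\text{for all }A\text{ and }l .
$$

The following facts are standard for one stratum (see Filmus and Mossel, 2019). The general case follows by taking tensor products.

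**Lemma A.1.** *Every complex function $F$ on the slice has a unique representation $F(\mathsf s)=\sum_{A\subseteq\mathsf s}c(A)$ in which $c$ is harmonic and vanishes unless $|A|_l\le b_l$ for all $l$. If $\mathsf s'$ is uniform on the sets with $|\mathsf s'|_l=b'_l$, for any $0\le b_l'\le n_l$, then*

$$
\mathbb E\Big|\sum_{A\subseteq\mathsf s'}c(A)\Big|^2=\sum_A|c(A)|^2\prod_l\frac{(b'_l)_{|A|_l}\,(n_l-b'_l)_{|A|_l}}{(n_l)_{2|A|_l}} .
$$

Put $\theta(A)=\prod_l(b_l)_{|A|_l}/n_l^{|A|_l}$. The next two lemmas are proved in Appendix C.

**Lemma A.2.** *Suppose that $|F|\le1$ and that $b_l\le p'n_l$ for all $l$, where $p'\le1/4$. For every set $A$ of size $a$ and every $u\ge0$,*

$$
\sum_{A':\,A'\cap A=\varnothing,\ |A'|=u}\big|\theta(A\cup A')\,c(A\cup A')\big|^2\le(4p')^{2a}(2p')^u .
$$

**Lemma A.3.** *Let $Q(y)=\sum_M\alpha_M\prod_ly_l^{M_l}$ be a complex polynomial of degree at most $n_l$ in each $y_l$. There is a point $y$ with $\max_l|y_l|\le4$ such that*

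$$
\sum_M\alpha_M\prod_l\frac{n_l^{M_l}}{(n_l)_{M_l}}=Q(y).
$$

We also use the theorem of Kotecký and Preiss (1986); see Theorem 5.4 of Friedli and Velenik (2017).

**Lemma A.4.** *Consider a finite collection of objects $\gamma$ with sizes $|\gamma|>0$, complex weights $\varphi(\gamma)$, and a symmetric, reflexive relation of incompatibility. Let $\Xi$ be the sum of $\prod\varphi(\gamma)$ over all families of pairwise compatible objects, including the empty family. If*

$$
\sum_{\gamma'\text{ incompatible with }\gamma}|\varphi(\gamma')|e^{|\gamma'|}\le|\gamma|\qquad\text{for all }\gamma,
$$

*then $|\Xi|\ge\exp\big(-\sum_\gamma|\varphi(\gamma)|e^{|\gamma|}\big)$.*

### A.2 Proof of Theorem 3.2

Put $\varepsilon=2^{-15}/\Lambda$ and $K=\lfloor1/(128p)\rfloor$. Since $Np\le\Lambda$,

$$
N\varepsilon\le2^{-15}/p\le(K+1)/256. \tag{6}
$$

Expand the product as $\sum_{S\subseteq[N]}\mathbb E\prod_{j\in S}f_j$. By (6), the large sets contribute at most

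$$
\sum_{|S|>K}\varepsilon^{|S|}\le\sum_{r>K}(eN\varepsilon/r)^r\le\sum_{r>K}(e/256)^r\le0.02^{K+1}. \tag{7}
$$

We show that the remaining sets contribute more than this in modulus.

**Step 1: Removing the normalization.** Call $i$ and $j$ adjacent if $I_i\cap I_j\neq\varnothing$. For a connected set $C$ with $|C|\le K$, put $I_C=\bigcup_{j\in C}I_j$ and

$$
F_C(\mathsf s)=\mathbb E\Big[\prod_{j\in C}f_j\ \Big|\ \pi(I_C)=\mathsf s\Big].
$$

This function is bounded by $\varepsilon^{|C|}$. It is defined on a slice with $b_l/n_l\le|C|p\le1/128$. Let $c_C$ and $\theta_C$ be the corresponding arrays.

Let $|S|\le K$, and let $C_1,\dots,C_q$ be the connected components of $S$. The sets $I_{C_i}$ are disjoint. Given their images, the restrictions of $\pi$ to them are independent and uniform. Hence

$$
\mathbb E\prod_{j\in S}f_j=\mathbb E\prod_iF_{C_i}(\pi(I_{C_i})).
$$

The probability that $A_i\subseteq\pi(I_{C_i})$ for all $i$ is zero unless the $A_i$ are disjoint. If they are, it equals $\prod_i\theta_{C_i}(A_i)\prod_ln_l^{M_l}/(n_l)_{M_l}$, where $M_l=\sum_i|A_i|_l$. Therefore

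$$
\mathbb E\prod_{j\in S}f_j=\sum_{A_1,\dots,A_q\text{ disjoint}}\ \prod_i\theta_{C_i}(A_i)c_{C_i}(A_i)\ \prod_l\frac{n_l^{M_l}}{(n_l)_{M_l}} .
$$

Let $Q_S(y)$ be the right-hand side with the last product replaced by $\prod_ly_l^{M_l}$, and let $Q_\varnothing=1$. Apply Lemma A.3 to $Q=\sum_{|S|\le K}Q_S$. It gives a single point $y$, with $\max_l|y_l|\le4$, such that

$$
\sum_{|S|\le K}\mathbb E\prod_{j\in S}f_j=Q(y). \tag{8}
$$

Fix this point for the rest of the proof.

**Step 2: Expanding in hypergraphs.** For each $h\ge0$, define a symmetric function on $[n]^h$ by

$$
w_C(x_1,\dots,x_h)=\theta_C(A)\,c_C(A)\prod_ly_l^{|A|_l},\qquad A=\{x_1,\dots,x_h\},
$$

if the arguments are distinct, and by zero otherwise. By harmonicity, the sum of $w_C$ over any one argument vanishes. If $a$ arguments are fixed, Lemma A.2 bounds the $\ell^2$ norm in the other $u=h-a$ arguments by

$$
\varepsilon^{|C|}\,(16|C|p)^a\,(32|C|p)^{u/2}\sqrt{u!}\,. \tag{9}
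$$

In terms of these functions,

$$
Q_S(y)=\sum_{h_1,\dots,h_q}\frac1{\prod_i h_i!}\sum_{x}\prod_iw_{C_i}(x^{(i)}),
$$

where $x^{(i)}\in[n]^{h_i}$ and all coordinates of $x=(x^{(1)},\dots,x^{(q)})$ are distinct.

Möbius inversion writes the sum over distinct coordinates as a sum over set partitions of the coordinates. The coordinates in a block are set equal and summed freely, and a block of size $t$ carries the factor $(-1)^{t-1}(t-1)!$. A partition contributes zero if it has a singleton block, or a block with two coordinates of the same $x^{(i)}$.

Each remaining partition defines a hypergraph on $[q]$, in which each $J\subseteq[q]$ with $|J|\ge2$ has a multiplicity $\nu_J\ge0$. Exactly $\prod_ih_i!/\prod_J\nu_J!$ partitions give the hypergraph $\nu$. Thus

$$
Q_S(y)=\sum_\nu\operatorname{Val}(\nu)\prod_J\frac{\big((-1)^{|J|-1}(|J|-1)!\big)^{\nu_J}}{\nu_J!}. \tag{10}
$$

Here $\operatorname{Val}(\nu)$ is the sum of $\prod_iw_{C_i}$ over one variable in $[n]$ for each edge, where $w_{C_i}$ is evaluated at the variables of the edges containing $i$.

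Call a nonempty set $\gamma\subseteq[N]$ with $|\gamma|\le K$ a *polymer*. Let $\varphi(\gamma)$ be the sum (10) for $S=\gamma$, restricted to connected hypergraphs. Call two polymers compatible if no member of one is equal or adjacent to a member of the other.

The summand in (10) factors over the connected components of the hypergraph. Groupings of $C_1,\dots,C_q$ correspond exactly to partitions of $S$ into compatible polymers. Consequently,

$$
Q(y)=\sum_{\substack{\text{compatible families}\\ \text{of total size}\le K}}\ \prod_\gamma\varphi(\gamma). \tag{11}
$$

**Step 3: Bounding the weights.** We claim that a polymer with $r$ elements and $q$ components satisfies

$$
|\varphi(\gamma)|\le\varepsilon^r\,2^q\,(128rp)^{q-1}. \tag{12}
$$

Put $p_i=|C_i|p$, so that $\sum_ip_i=rp$. Call the smallest and largest vertices of an edge its *ends*, and its other vertices *interior*. In a given hypergraph, suppose that $i$ is an end of $u_i$ edges and is interior to $a_i$ edges.

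Evaluate $\operatorname{Val}(\nu)$ one vertex at a time. Let $\psi_0=1$. Obtain $\psi_i$ by multiplying $\psi_{i-1}$ by $w_{C_i}$ and summing over the variables of the edges whose largest vertex is $i$. Then $\psi_i$ is a function of the variables of the edges with $\min J\le i<\max J$, and $\psi_q=\operatorname{Val}(\nu)$.

Fix the variables shared by $\psi_{i-1}$ and $\psi_i$. This fixes exactly $a_i$ arguments of $w_{C_i}$. Apply the Cauchy–Schwarz inequality to the sum defining $\psi_i$, and then sum over all arguments of $\psi_i$. This shows that $\|\psi_i\|_2$ is at most $\|\psi_{i-1}\|_2$ times (9), with $(a,u)=(a_i,u_i)$.

Let $Y_1,\dots,Y_q$ be independent standard exponential variables. The duplication formula gives $\sqrt{u!}\le2^{u/2}\Gamma(1+u/2)=\mathbb E(2Y_i)^{u/2}$. Hence

$$
|\operatorname{Val}(\nu)|\le\varepsilon^r\,\mathbb E\prod_i(16p_i)^{a_i}(64p_iY_i)^{u_i/2}.
$$

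For an edge $J$ with ends $i<i'$, put

$$
\omega_J=(|J|-1)!\cdot64\sqrt{p_iY_i\,p_{i'}Y_{i'}}\prod_{t\in J\setminus\{i,i'\}}16p_t .
$$

The term of $\nu$ in (10) then has modulus at most $\varepsilon^r\,\mathbb E\prod_J\omega_J^{\nu_J}/\nu_J!$.

Let $\lambda=1/(128rp)$, which is at least one. A connected hypergraph on $q$ vertices has $\sum_J\nu_J(|J|-1)\ge q-1$. Inserting powers of $\lambda$ and then summing over all hypergraphs gives

$$
|\varphi(\gamma)|\le\varepsilon^r\lambda^{-(q-1)}\,\mathbb E\exp\Big(\sum_J\lambda^{|J|-1}\omega_J\Big).
$$

Group the edges by their ends and their number $a$ of interior vertices. Since $\sum_{i<i'}\sqrt{p_iY_ip_{i'}Y_{i'}}\le\frac12rp\sum_iY_i$,

$$
\sum_J\lambda^{|J|-1}\omega_J\le32\lambda rp\Big(\sum_iY_i\Big)\sum_{a\ge0}(a+1)(16\lambda rp)^a=\frac14\Big(\frac87\Big)^2\sum_iY_i\le\frac12\sum_iY_i .
$$

As $\mathbb Ee^{Y_i/2}=2$, the claim (12) follows.

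**Step 4: Summing over polymers.** A given vertex lies in at most $(e\Delta)^{t-1}$ connected sets of size $t$ (Borgs et al., 2013). To count polymers containing $j$, list the component of $j$ first, order the others, and choose a root in each of them. The number with $r$ elements and $q$ components is then at most

$$
\binom{r-1}{q-1}(e\Delta)^{r-q}\frac{N^{q-1}}{(q-1)!}.
$$

Combine this with (12) and the inequality $r^{q-1}/(q-1)!\le e^r$. We obtain

$$
\sum_{\gamma\ni j}|\varphi(\gamma)|8^{|\gamma|}\le\sum_{r\ge1}2(8e\varepsilon)^r(e\Delta+256Np)^{r-1}\le32e\varepsilon\le87\varepsilon, \tag{13}
$$

because $8e\varepsilon\cdot259\Lambda\le1/2$.

**Step 5: Conclusion.** Every polymer incompatible with $\gamma$ contains one of at most $\Delta|\gamma|$ given indices. Since $87\varepsilon\Delta\le1$, the bound (13) verifies the condition of Lemma A.4. By (6) and (13),

$$
G:=\sum_\gamma|\varphi(\gamma)|8^{|\gamma|}\le87N\varepsilon\le0.34(K+1).
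$$

It follows that $|\Xi|\ge e^{-G}\ge0.71^{K+1}$. By (11), $\Xi-Q(y)$ is a sum over families of total size at least $K+1$, so

$$
|\Xi-Q(y)|\le8^{-(K+1)}e^G\le0.18^{K+1}.
$$

Together with (7) and (8), this gives

$$
\Big|\mathbb E\prod_j(1+f_j)\Big|\ge0.71^{K+1}-0.18^{K+1}-0.02^{K+1}>0. \qquad\blacksquare
$$

### A.3 Proof of Theorem 3.1

The next inequality is due to Carlen, Lieb and Loss (2006) for singletons and to Barthe et al. (2011) for general sets. Appendix C repeats their argument with strata.

**Lemma A.5.** *If each $F_j$ is a positive function of $\pi|_{I_j}$, then $\mathbb E\prod_jF_j^{1/(2d)}\le\prod_j(\mathbb EF_j)^{1/(2d)}$.*

Let $M(z)=\mathbb Ee^{zW}$. For real $t$, Jensen's inequality and Lemma A.5 with $F_j=\mathbb E[e^{2dtX_j}\mid\pi]$ give

$$
\log M(t)\le\frac1{2d}\sum_j\log\mathbb Ee^{2dtX_j}.
$$

Dividing by $t^2$ and letting $t\to0$ shows that $\sigma^2\le2dV$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\log M(t)\le2dVt^2$ whenever $2d|t|B\le1$.

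Let $r_0=2^{-16}/(\Lambda B)$. For complex $z$ with $|z|\le r_0$, the functions $f_j=\mathbb E[e^{zX_j}\mid\pi]-1$ satisfy $|f_j|\le2|z|B\le2^{-15}/\Lambda$. Theorem 3.2 shows that $M(z)\ne0$. Thus $\log M$ is analytic on this closed disc, vanishes at zero, and satisfies

$$
\operatorname{Re}\log M(z)\le\log M(\operatorname{Re}z)\le2dVr_0^2 .
$$

Carathéodory's inequality states that such a function, with real part at most $A$, has $r$th Taylor coefficient at most $2A/r_0^r$ in modulus. Hence $|\kappa_r(W)|/r!\le4dVr_0^{2-r}$, which is (2). $\blacksquare$

### A.4 Proof of Corollary 3.1

We use Lemma 2.3 and Corollary 2.1 of Saulis and Statulevičius (1991). They imply that a variable with mean zero, variance one, and $|\kappa_r|\le r!\,\rho_0^{r-2}$ for all $r\ge3$ satisfies (3) and (4) with $\rho_0$ in place of $\rho$. Since $4dV/\sigma^2\ge1$, the bound (2) gives this condition for $W/\sigma$ with $\rho_0=2^{18}\rho$. $\blacksquare$

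## Appendix B. Proofs for Section 4

Apply Lemma A.1 to write $\mathbb E[R\mid\mathsf s]=\sum_hP_h(1_{\mathsf s})$, where $P_h(x)=\sum_{|A|=h}c(A)\prod_{i\in A}x_i$. The terms are orthogonal. Only degrees $h\ge2$ occur, because $R$ is orthogonal to additive functions. Put $\tau_h^2=\mathbb EP_h(1_{\mathsf s})^2$, so that $\sum_h\tau_h^2\le\tau^2$.

### B.1 Proof of Theorem 4.1

Harmonicity says that $\sum_i\partial_iP_h=0$, and so $P_h(\mathbf 1-x)=(-1)^hP_h(x)$. Given $\mathsf s_1$, the fold $\mathsf s_2$ is a uniform subset of its complement. Therefore

$$
\mathbb E[P_h(1_{\mathsf s_2})\mid\mathsf s_1]=\lambda_hP_h(1_{\mathsf s_1}),\qquad\lambda_h=(-1)^h\frac{(b)_h}{(n-b)_h}.
$$

It follows that $kv=\tau^2+(k-1)\sum_{h\ge2}\lambda_h\tau_h^2$. We have $|\lambda_h|\le(k-1)^{-h}$, and $\lambda_h$ is negative only for odd $h$. For $k\ge3$ and $h\ge2$, this gives $-1/4\le(k-1)\lambda_h\le1/2$, which proves the variance bounds.

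Let $W$ be the sum of the $m$ values of $R$, so that $\sigma^2\asymp m\tau^2$. Part (i) is Corollary 3.1 for $g$ independent copies, with $d=\Lambda=1$, $B=H\tau$, and $V=m\tau^2$.

For (ii), the moment condition implies $H\ge1/\sqrt2$. If $c$ is small, $\epsilon_x\le c$ then forces $m$ to be large and $H\le\sqrt m$. Put $t=x^2+6\log m$, and let $\tilde R$ be $R$ clipped at $\pm H\tau t$. The exponential tail bound gives

$$
P\{R\ne\tilde R\}\le2e^{-t},\qquad\|R-\tilde R\|_2\le2H\tau e^{-t/2}\le2\tau m^{-5/2}.
$$

By the triangle inequality, clipping all $m$ summands changes the mean and standard deviation of $W$ by $O(m^{-2}\sigma)$. Let $\tilde Z$ be the standardized clipped sum. Then

$$
P\{Z\ge x\}=P\{\tilde Z\ge\tilde x\}+O(m^{-5}e^{-x^2}),\qquad|\tilde x-x|\lesssim(1+x)m^{-2}.
$$

Corollary 3.1 applies to $\tilde Z$ with $\rho\lesssim Ht/\sqrt m$. Use (3) if $x\le1$ and (4) otherwise. The remainder, and the change from $\tilde x$ to $x$, each contribute a relative error of $O(\epsilon_x)$. $\blacksquare$

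### B.2 Proof of Theorem 4.2

*Bias of $\hat v$.* Condition on the pools. The batches are then independent, and the two sums that make up $\delta_J$ are independent and identically distributed. Hence

$$
\mathbb E\hat v=v-\operatorname{Var}\big(\mathbb E[a_1\mid\text{pools}]\big).
$$

If $q=k$, the last term is zero. Otherwise, let $\mathsf p$ be the pool of batch $J$. Then

$$
\mathbb E\Big[\sum_{j\in J}R(\mathsf s_j,U_j)\ \Big|\ \mathsf p\Big]=|J|\sum_{h\ge2}\frac{(b)_h}{(|J|b)_h}P_h(1_{\mathsf p}).
$$

By Lemma A.1, the variance of this quantity is

$$
|J|^2\sum_{h\ge2}\tau_h^2\,\frac{(b)_h\,(n-|J|b)_h}{(|J|b)_h\,(n-b)_h}\le\sum_{h\ge2}|J|^{2-h}\tau_h^2\le\tau^2 .
$$

There are at most $k/q$ pools, and they are disjoint. The variance bound in Theorem 3.1 gives $\operatorname{Var}(\mathbb E[a_1\mid\text{pools}])\le2\tau^2/(kq)$. In either case,

$$
0\le1-\mathbb E\hat v/v\lesssim m_0^{-1/2}. \tag{14}
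$$

*Cost.* The first stage uses $2m_0$ fits. Since $\hat g\le g_0+2z^2\hat v/\xi^2$ and $\mathbb E\hat v\le v$, the second uses at most $m_0+m^\star$ fits in expectation.

*Variance of $\hat v$.* Note that $H\ge1$. We may assume $H\le\sqrt{m_0}$, since the probability bound is otherwise trivial. The additive part of $T$ cancels in $\delta_J$. Theorem 3.1 with $r=4$, applied to each of the two remaining sums, gives $\mathbb E\delta_J^4\lesssim(q^2+qH^2)\tau^4$.

Each $\delta_J^2$ is a bounded function of the folds in its batch and of independent randomness. Thus $\operatorname{Var}(\sum_J\delta_J^2)\le2\sum_J\mathbb E\delta_J^4$, and

$$
\operatorname{Var}(\hat v/v)\lesssim(q+H^2)/m_0\lesssim H/\sqrt{m_0}. \tag{15}
$$

*Reproducibility.* Condition on the first stages of both runs, and put $y=\hat v/v$ and $y'=\hat v'/v$. The two outputs are then independent with mean $\bar a$. By Theorem 4.1(i), each is within $CH/\sqrt{m_0}$ of the matching normal law in Kolmogorov distance. Their difference is therefore within twice this distance of $N(0,v/\hat g+v/\hat g')$.

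Since $\hat g\ge2z^2vy/\xi^2$, and likewise for $\hat g'$, the conditional probability that $|\hat a-\hat a'|\ge\xi$ is at most

$$
\Psi(y,y')+CH/\sqrt{m_0},\qquad\Psi(y,y')=2\Phi\Big(-z\sqrt{2yy'/(y+y')}\Big),
$$

where $\Psi=1$ if $yy'=0$. We have $\Psi(1,1)=\beta$ and $0\le\Psi\le1$. On $[1/2,3/2]^2$, the first two derivatives of $\Psi$ are bounded uniformly in $z>0$. Hence, for all $y,y'\ge0$,

$$
\Psi(y,y')\le\beta+\nabla\Psi(1,1)\cdot(y-1,y'-1)+C\big((y-1)^2+(y'-1)^2\big).
$$

Taking expectations and applying (14) and (15) completes the proof. $\blacksquare$

## Appendix C. Proofs for Supporting Lemmas

### C.1 Proof of Lemma A.2

Let $x\neq y$ lie in the same stratum $\Omega_l$. On the ground set with $x$ and $y$ removed, the function $F(\mathsf s\cup\{x\})-F(\mathsf s\cup\{y\})$ has coefficients

$$
c'(A')=c(A'\cup\{x\})-c(A'\cup\{y\}).
$$

This array is harmonic. Summing either term over an added element of $\Omega_l\setminus(A'\cup\{x,y\})$ gives $-c(A'\cup\{x,y\})$, and summing over any other stratum gives zero. Harmonicity of $c$ also yields

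$$
\sum_{y\in\Omega_l\setminus(A'\cup\{x\})}\big(c(A'\cup\{x\})-c(A'\cup\{y\})\big)=(n_l-|A'|_l)\,c(A'\cup\{x\}). \tag{16}
$$

Now write $A=\{x_1,\dots,x_a\}$, $a_l=|A|_l$, and $u_l=|A'|_l$. Only terms with $a_l+u_l\le b_l$ for all $l$ contribute to the sum in the lemma. Let $\mathbf y=(y_1,\dots,y_a)$ range over tuples of distinct elements outside $A$, with $y_i$ in the stratum of $x_i$.

Take the difference above in each pair $(x_i,y_i)$. The result is a function bounded by $2^a$ on a slice with stratum sizes $n_l-2a_l$ and type $(b_l-a_l)$. Let $c_{\mathbf y}$ be its harmonic array, extended by zero to sets that meet $\mathbf y$. By Lemma A.1,

$$
\sum_{A'}\mu(A')|c_{\mathbf y}(A')|^2\le4^a,\qquad\mu(A')=\prod_l\frac{(b_l-a_l)_{u_l}(n_l-b_l-a_l)_{u_l}}{(n_l-2a_l)_{2u_l}}.
$$

Sum over $y_a,\dots,y_1$ in turn, using (16) on the successive reduced ground sets. This gives

$$
\sum_{\mathbf y}c_{\mathbf y}(A')=c(A\cup A')\prod_l(n_l-a_l-u_l+1)_{a_l}.
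$$

Each factor in the $l$th falling factorial is at least $n_l-2b_l\ge n_l/2$, and there are at most $\prod_ln_l^{a_l}$ tuples. Thus $|c(A\cup A')|$ is at most $2^a$ times the average of $|c_{\mathbf y}(A')|$ over $\mathbf y$. Jensen's inequality gives

$$
\sum_{A'}\mu(A')|c(A\cup A')|^2\le16^a .
$$

The lemma follows because, for $|A'|=u$,

$$
\frac{\theta(A\cup A')^2}{\mu(A')}\le\prod_l\Big(\frac{b_l}{n_l}\Big)^{2a_l}\frac{(b_l-a_l)_{u_l}}{(n_l-b_l-a_l)_{u_l}}\le(p')^{2a}(2p')^u. \qquad\blacksquare
$$

### C.2 Proof of Lemma A.3

First let $L=1$. Factor the truncated exponential series as

$$
\sum_{M=0}^n\frac{(nz)^M}{M!}=\prod_{i=1}^n(1+\zeta_iz).
$$

For $|z|\le1/4$, the left-hand side differs from $e^{nz}$ by at most $(e/4)^n<e^{-n/4}\le|e^{nz}|$. It therefore has no zeros in this disc, and $|\zeta_i|\le4$ for every $i$.

The elementary symmetric polynomials of $\zeta$ are $e_M(\zeta)=n^M/M!$. Hence

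$$
\sum_M\alpha_M\frac{n^M}{(n)_M}=\sum_M\alpha_M\binom nM^{-1}e_M(\zeta).
$$

The right-hand side is a symmetric, multi-affine polynomial in $\zeta$, and its value at $(y,\dots,y)$ is $Q(y)$. The Grace–Walsh–Szegő theorem (see Rahman and Schmeisser, 2002) states that any value taken by such a polynomial with all arguments in a closed disc is also taken at some $(y,\dots,y)$ with $y$ in that disc. This proves the case $L=1$.

For general $L$, apply this case to the first variable, absorbing the factors for the other strata into the coefficients. Fix the resulting $y_1$, and repeat for $y_2,\dots,y_L$. $\blacksquare$

### C.3 Proof of Lemma A.5

Let $\mathcal LF(\pi)=\sum_\varsigma\big(F(\pi\circ\varsigma)-F(\pi)\big)$, where $\varsigma$ ranges over transpositions within strata. This generator preserves the functions of $\pi|_{I_j}$, because $\pi|_{I_j}$ determines the set of values taken outside $I_j$ in each stratum.

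Put $F_{j,t}=e^{t\mathcal L}F_j$ and $G_t=\prod_jF_{j,t}^{1/(2d)}$. A transposition changes at most $2d$ of the $F_{j,t}$. The inequality of arithmetic and geometric means therefore gives

$$
\frac{G_t(\pi\circ\varsigma)}{G_t(\pi)}-1\le\frac1{2d}\sum_j\Big(\frac{F_{j,t}(\pi\circ\varsigma)}{F_{j,t}(\pi)}-1\Big).
$$

Summing over $\varsigma$ shows that $\mathcal LG_t\le\partial_tG_t$. Since $\mathbb E\,\mathcal LG_t=0$, the expectation $\mathbb EG_t$ is nondecreasing. It equals $\mathbb E\prod_jF_j^{1/(2d)}$ at $t=0$ and tends to $\prod_j(\mathbb EF_j)^{1/(2d)}$ as $t\to\infty$. $\blacksquare$
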